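# The critical inertia of the parallel farthest-point method for $K$ convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel inertial method of Mouktonglang, Poochinapan and Suparatulatorn converges weakly under a summability condition on its own iterates. We study how far this condition can be removed when the method is applied to $K$ closed convex sets with a common point and the inertial parameter $\xi\in[0,1)$ is constant. For three sets, weak convergence is guaranteed if and only if $\xi<1/\sqrt3$. For $K\ge5$ sets, the critical value of $\xi$ lies between the terms $\theta_K$ and $\theta_{K-2}$ of an explicit sequence of algebraic numbers, and hence equals $\frac12+\Theta(3^{-K})$. The upper bounds come from periodic orbits for hyperplanes and polyhedra in finite dimension. The lower bounds improve, for this problem, the bound $1/3$ of the general theory of inertial iterations.

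*2020 Mathematics Subject Classification.* 47J25, 65K05, 90C25.

*Key words and phrases.* Parallel method, inertial extrapolation, convex feasibility, remotest-set control, periodic orbit.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, put $\mathcal K=\{1,\dots,K\}$, and let $C_1,\dots,C_K\subseteq\mathcal H$ be closed convex sets. The convex feasibility problem asks for a point
$$\bar x\in C:=\bigcap_{i\in\mathcal K}C_i, \tag{1.1}$$
and we always assume that $C\neq\emptyset$. It is a special case of the common variational inclusion and common fixed point problem, in which $0\in(F_i+G_i)\bar x$ and $\bar x=S_i\bar x$ are required for all $i\in\mathcal K$.

For the general problem, Mouktonglang, Poochinapan and Suparatulatorn [11, Algorithm 3] proposed a parallel method. It makes an inertial extrapolation, computes one candidate for each $i$, and keeps the candidate farthest from the extrapolated point. When $F_i=0$, $S_i=I$ and $G_i$ is the normal cone operator of $C_i$, the method reads as follows.

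---

**Algorithm 1: Inertial farthest-point method for (1.1)**

**Initialization:** Take $v_0,v_1\in\mathcal H$ and $\{\xi_k\}\subset[0,\infty)$. For $k=1,2,\dots$ perform the following steps.

**Step 1.** Put $r_k=v_k+\xi_k(v_k-v_{k-1})$.

**Step 2.** Choose any $i_k\in\mathcal K$ that maximizes $\operatorname{dist}(r_k,C_i)$.

**Step 3.** Put $v_{k+1}=P_{C_{i_k}}r_k$.

---

For $\xi_k=0$ this is the classical remotest-set projection method [7]. Theorem 3.1 of [11] gives weak convergence provided that
$$\sum_{k=1}^\infty\xi_k\|v_k-v_{k-1}\|<\infty. \tag{1.2}$$
In the experiments of [11], this condition is enforced by reducing $\xi_k$ during the computation.

Condition (1.2) is unnecessary for small constant inertia. Alvarez and Attouch [1] proved convergence of the inertial proximal method for $\xi_k\equiv\xi<1/3$. Maulén, Fierro and Peypouquet [9] treat varying quasi-nonexpansive operators with relaxation parameter $\lambda$ under the condition $\lambda(1-\xi+2\xi^2)<(1-\xi)^2$. Projections correspond to $\lambda=1/2$, which again gives $\xi<1/3$. Cortild and Peypouquet [4] examined the tightness of such conditions on rotations. These results make no use of the rule that selects the operator.

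Greedy rules have been combined with heavy ball momentum, where the projection is computed at $v_k$ rather than at $r_k$. Morshed and Noor-E-Alam [10] prove linear convergence for linear inequalities in parameter ranges that depend on the matrix; see [14] for linear equations. For smooth convex minimization, Oikonomou and Loizou [12] stabilize the related Polyak step by shortening it according to the momentum. We know of no earlier result that describes the admissible inertia in terms of the number of sets.

Let $\xi^*(K)$ be the supremum of all $b\in[0,1]$ with the following property: for every constant inertia $\xi\in[0,b)$, every sequence generated by Algorithm 1, for any $K$ sets as in (1.1) in any Hilbert space, converges weakly to a point of $C$. For $K\ge3$ define $\tau_K>0$ and $\theta_K$ by
$$\tau_K+\tau_K^2+\dots+\tau_K^{K-1}=\frac12,\qquad \theta_K=\frac{\tau_K}{1-\tau_K}. \tag{1.3}$$
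Thus $\theta_3=1/\sqrt3$, $\theta_4\approx0.5209$, $\theta_5\approx0.5065$ and $\theta_6\approx0.5021$. We prove that
$$\xi^*(3)=\frac1{\sqrt3},\qquad\quad \theta_K\le\xi^*(K)\le\theta_{K-2}\quad(K\ge5).$$
In particular, the inertia $1/2$ is safe for every finite family of sets, while the inertia $1/2+\varepsilon$ can produce a cycle with $\log_3(1/\varepsilon)+O(1)$ sets and not with fewer. We do not determine the exact value of $\xi^*(K)$ for $K=2$ or $K\ge4$.

Section 2 collects the tools, and Section 3 contains the proofs. Section 4 treats linear systems. The examples in Section 5 show that the convergence result fails for the cyclic order and for general monotone operators.

## 2. Preliminaries

Let $D\subseteq\mathcal H$ be nonempty, closed and convex. The function $\operatorname{dist}(\cdot,D)$ is convex and weakly lower semicontinuous. A point $v\in D$ equals $P_Dr$ if and only if $\langle r-v,x-v\rangle\le0$ for all $x\in D$. Applying this inequality to $P_Dx$ gives
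$$\langle r-P_Dr,\;x-P_Dr\rangle\le\|r-P_Dr\|\operatorname{dist}(x,D)\qquad(x\in\mathcal H). \tag{2.1}$$

**Definition 2.1.** A *cycle* is a nonconstant periodic sequence generated by Algorithm 1. It is *strict* if the maximizer in Step 2 is unique for every $k$.

A cycle does not converge weakly, and a strict cycle occurs under every tie-breaking rule.

**Lemma 2.1** ([3]). *If $\alpha_k,\varepsilon_k\ge0$, $\sum\varepsilon_k<\infty$ and $\alpha_{k+1}\le\alpha_k+\varepsilon_k$ for all $k$, then $\{\alpha_k\}$ converges.*

**Lemma 2.2** (Opial, see [3]). *Let $C\subseteq\mathcal H$ be nonempty. If $\{\|v_k-p\|\}$ converges for each $p\in C$ and all weak sequential cluster points of $\{v_k\}$ lie in $C$, then $\{v_k\}$ converges weakly to a point of $C$.*

**Lemma 2.3** (Hoffman [8]). *If $C_1,\dots,C_K\subseteq\mathbb R^d$ are polyhedra with nonempty intersection $C$, there is $\kappa>0$ such that $\operatorname{dist}(x,C)\le\kappa\max_i\operatorname{dist}(x,C_i)$ for all $x$.*

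**Lemma 2.4.** *For $K\ge3$ we have $1/3<\tau_K<0.37$ and $\theta_K>1/2$. Moreover, $\theta_K-\frac12=(\frac32+o(1))3^{-K}$ as $K\to\infty$.*

*Proof.* Summing the series in (1.3) gives $3\tau_K-1=2\tau_K^K$ and $2\theta_K(1-\tau_K^{K-1})=1$. Also $\tau_K+\tau_K^2\le1/2$, so $\tau_K<0.37$. Hence $3\tau_K-1$ is positive and exponentially small, and $(3\tau_K)^{K-1}\to1$. The assertions follow. $\square$

## 3. Main results

### 3.1. Convergence below $\theta_K$

The point $v_k$ is a convex combination of $r_k$ and $v_{k-1}$. By Step 2, the length of the projection step bounds the distance from $r_k$ to *every* set. The distances from $v_k$ to the $K$ sets therefore obey a common recursive bound, and one of them is reset to zero at each step. The next lemma estimates this scalar process for an arbitrary order of resets.

**Lemma 3.1.** *Let $K\ge3$ and $\tau=\tau_K$. Let $s_1,s_2,\ldots\ge0$, $y\ge0$ and $i_0,i_1,\ldots\in\mathcal K$ be arbitrary. Put $y^0_i=y$ for all $i\in\mathcal K$ and, for $k\ge1$,*
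$$y_i^k=\begin{cases}0&\text{if } i=i_{k-1},\\ \tau y_i^{k-1}+s_k&\text{otherwise.}\end{cases}$$
*Then, for every $m\ge1$,*
$$2\sum_{k=1}^m s_k\,y^k_{i_k}\le\frac1\tau\sum_{k=1}^m s_k^2+2y^2. \tag{3.1}$$

*Proof.* Put $n=K-1\ge2$, $b_i=\tau^i+\dots+\tau^{n-1}$ for $1\le i<n$, and $b_n=0$. By (1.3), $2(1+b_1)=1/\tau$. Lemma 2.4 gives $2<1/\tau<3$, $b_1>1/3$ and $\tau^2<1/7$.

The *state at time $k$* is the list of the $n$ numbers $y_i^k$, $i\ne i_k$, arranged as $Y_0\le\dots\le Y_{n-1}$. We describe it by the numbers $u_0,\dots,u_{n-1}\ge0$ determined by
$$\tau Y_j=\sum_{i=0}^j\tau^iu_i\qquad(0\le j<n),$$
and we set $u_n=0$. Define
$$W(u)=\sum_{i=1}^{n-1}b_iu_i^2,\qquad V(u)=W(u)+4u_0u_1+14u_0^2\ge0.$$
At time $0$ we have $V=14\tau^2y^2\le2y^2$. Let $u$ and $u^+$ be the states at times $k-1$ and $k$, and write $s=s_k$. It suffices to prove
$$2s\,y^k_{i_k}+V(u^+)\le V(u)+s^2/\tau. \tag{3.2}$$

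Put $w=s+u_0$, $\hat u_0=w$, and $\hat u_i=u_i$ for $i\ge1$. The $K$ numbers $y_i^k$ are $0$ and
$$Y_j'=\tau Y_j+s=\sum_{i=0}^j\tau^i\hat u_i\qquad(0\le j<n).$$
The new state is obtained by deleting $y^k_{i_k}$ from them.

*Case 1: $i_k=i_{k-1}$.* Then $y^k_{i_k}=0$ and $u^+=\tau\hat u$. Since $4wu_1\le2w^2+2u_1^2\le 2w^2+6W(u)$,
$$V(u^+)=\tau^2\big(W(u)+4wu_1+14w^2\big)\le W(u)+16\tau^2w^2.$$
The Cauchy–Schwarz inequality gives $w^2\le(\tau+\frac1{14})(s^2/\tau+14u_0^2)$. As $16\tau^2(\tau+\frac1{14})<1$ for $\tau<0.37$, inequality (3.2) follows.

*Case 2: $i_k\ne i_{k-1}$.* Then $y^k_{i_k}=Y'_j$ for some $j$. The new state has $u_0^+=0$ and, for $1\le i<n$,
$$u_i^+=\begin{cases}\hat u_{i-1}& \text{if } i\le j,\\ \hat u_j+\tau u_{j+1}&\text{if } i=j+1,\\ \tau u_i&\text{if } i\ge j+2.\end{cases}$$
Expanding and using $2wu_i=w^2+u_i^2-(w-u_i)^2$ and $b_i=\tau^i+b_{i+1}$, we obtain
$$2wY_j'+W(u^+)-W(u)=\frac{w^2}{\tau}-Q-(1-\tau^2)\sum_{i=j+2}^{n-1}b_iu_i^2, \tag{3.3}$$
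where
$$Q=\sum_{i=1}^j\tau^i(w-u_i)^2+b_{j+1}B,\qquad B=w^2-2\tau\hat u_ju_{j+1}+(1-\tau^2)u_{j+1}^2.$$

We claim that $Q\ge\frac14(w-u_1)^2$. If $j=0$, then $B\ge(1-\tau^2)(w-u_1)^2$, because $w,u_1\ge0$ and $\tau\le1-\tau^2$. The claim then follows from $b_1(1-\tau^2)>2/7$. If $j\ge1$, minimizing over $u_{j+1}$ gives
$$B\ge w^2-\frac{\tau^2}{1-\tau^2}u_j^2\ge w^2-\frac{u_j^2}6=\frac{(6w-u_j)^2}{30}-\frac{(w-u_j)^2}5.$$
Since $b_{j+1}\le\tau^j$, we get $Q\ge\frac45\sum_{i=1}^j\tau^i(w-u_i)^2\ge\frac4{15}(w-u_1)^2$. This proves the claim.

Finally, use $s=w-u_0$ and $Y_j'\ge w$ in (3.3):
$$\begin{aligned}2sY_j'+W(u^+)-W(u)-\frac{s^2}\tau&\le\Big(\frac2\tau-2\Big)wu_0-\frac{u_0^2}\tau-\frac{(w-u_1)^2}4\\&\le4u_0u_1-2u_0^2+4u_0(w-u_1)-\frac{(w-u_1)^2}4\\&\le4u_0u_1+14u_0^2.\end{aligned}$$
Since $V(u^+)=W(u^+)$, this is (3.2). $\square$

The weights $t_k$ and the auxiliary sequence $z_k$ in the next proof are standard in the study of inertial methods; see [2].

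**Theorem 3.1.** *Let $K\ge3$ and suppose that $\xi_k\to\xi<\theta_K$. Then every sequence $\{v_k\}$ generated by Algorithm 1 converges weakly to a point of $C$.*

*Proof.* Put $\tau=\tau_K$, so that $\xi/(1+\xi)<\tau$. By continuity we can choose $0\le\xi_-\le\xi_+<\theta_K$ such that $\xi_k\in[\xi_-,\xi_+]$ for all large $k$ and
$$\delta:=\frac1{(1-\xi_-)^2}-\frac{\xi_+}{(1-\xi_+)^2(1+\xi_-)\tau}>0.$$
After discarding finitely many terms, we may assume that $\xi_k\in[\xi_-,\xi_+]$ for all $k\ge1$ and that $v_1\in C_{i_0}$ for some $i_0$. Write
$$\Delta_k=v_k-v_{k-1},\qquad g_k=r_k-v_{k+1},\qquad s_k=\|g_k\|,\qquad d_k=\operatorname{dist}(v_k,C_{i_k}).$$
Then $\Delta_{k+1}=\xi_k\Delta_k-g_k$ and $s_k=\max_i\operatorname{dist}(r_k,C_i)$.

Since $v_k=(r_k+\xi_kv_{k-1})/(1+\xi_k)$, convexity gives
$$\operatorname{dist}(v_k,C_i)\le\frac{s_k}{1+\xi_-}+\tau\operatorname{dist}(v_{k-1},C_i)\qquad(i\in\mathcal K).$$
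Also $v_k\in C_{i_{k-1}}$. Take $y=2\operatorname{dist}(v_0,C)$ in Lemma 3.1. By induction $(1+\xi_-)\operatorname{dist}(v_k,C_i)\le y_i^k$, and therefore
$$2\sum_{k=1}^ms_kd_k\le\frac1{(1+\xi_-)\tau}\sum_{k=1}^ms_k^2+2y^2. \tag{3.4}$$

Let $t_k=1+\xi_k+\xi_k\xi_{k+1}+\cdots$ and $z_k=v_k+(t_k-1)\Delta_k$. Then $(1-\xi_-)^{-1}\le t_k\le(1-\xi_+)^{-1}$ and $t_k-1=\xi_kt_{k+1}$. Hence
$$z_{k+1}=v_k+t_{k+1}\Delta_{k+1}=z_k-t_{k+1}g_k.$$
Fix $p\in C$. Applying (2.1) with $x=p$ and with $x=v_k$ yields $\langle g_k,z_{k+1}-p\rangle\ge-(t_{k+1}-1)s_kd_k$. Expanding $\|z_k-p\|^2=\|z_{k+1}-p+t_{k+1}g_k\|^2$, we find
$$\|z_{k+1}-p\|^2\le\|z_k-p\|^2-\frac{s_k^2}{(1-\xi_-)^2}+\frac{2\xi_+}{(1-\xi_+)^2}s_kd_k. \tag{3.5}$$
Summing (3.5) and using (3.4) gives
$$\delta\sum_{k=1}^\infty s_k^2\le\|z_1-p\|^2+\frac{2\xi_+y^2}{(1-\xi_+)^2}.$$

For $p=P_Cv_0$ we have $\|z_1-p\|\le\operatorname{dist}(v_0,C)+t_1\|\Delta_1\|$. Moreover, $\|\Delta_{k+1}\|^2\le\xi_+\|\Delta_k\|^2+s_k^2/(1-\xi_+)$. The whole argument can be restarted at any index. Thus there is $M$, depending only on $K,\xi_-,\xi_+$, such that
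$$\sum_{k=m}^\infty\big(s_k^2+\|\Delta_k\|^2\big)\le M\big(\operatorname{dist}(v_{m-1},C)^2+\|\Delta_m\|^2\big)\qquad(m\ge1). \tag{3.6}$$

By (3.4) and (3.6), $\sum s_kd_k<\infty$. So (3.5) and Lemma 2.1 show that $\{\|z_k-p\|\}$ converges for every $p\in C$. Since $\Delta_k\to0$, the same holds for $\{\|v_k-p\|\}$. Furthermore, $\operatorname{dist}(v_k,C_i)\le s_k+\|\Delta_k\|\to0$ for each $i$, so every weak sequential cluster point lies in $C$. Lemma 2.2 completes the proof. $\square$

### 3.2. Cycles for hyperplanes

For the rest of this section $\xi_k\equiv\xi$, and the indices of the sets are read modulo $K$.

**Theorem 3.2.** *Let $K\ge3$ and let $\xi\in(0,1)$ satisfy*
$$2(\xi^2+\xi^3+\dots+\xi^{K-1})+\xi^{K-1}\ge1. \tag{3.7}$$
*Then Algorithm 1 has a cycle for some $K$ hyperplanes through the origin of $\mathbb R^K$. The cycle is strict if (3.7) is strict. For $K=3$, condition (3.7) is $\xi\ge1/\sqrt3$.*

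*Proof.* Define $A>0$ by $A(1+\xi+\dots+\xi^{K-3})=(1-\xi)/(2\xi^2)$, and put
$$A'=A(1+\xi+\dots+\xi^{K-2})=A+\frac{1-\xi}{2\xi}=\frac{1-\xi^{K-1}}{2(\xi^2+\dots+\xi^{K-1})}.$$
By (3.7), $A<A'\le1$. Define $\{a_l\}_{l\in\mathbb Z}$ by $a_{l+K}=-a_l$ and
$$a_0=\frac1{2\xi},\qquad a_1=0,\qquad a_l=-A(1+\xi+\dots+\xi^{l-2})\quad(2\le l\le K-1).$$
In particular $a_{-1}=(1-\xi)/(2\xi^2)$. Put $c_l=(1+\xi)a_l-\xi a_{l-1}$ and $\rho_l=c_l-a_{l+1}$. Then
$$c_0=1,\qquad c_1=-\tfrac12,\qquad c_l=-A(1+\xi+\dots+\xi^{l-1})\quad(2\le l\le K-1),$$
and hence
$$\rho_0=1,\qquad\rho_1=-\rho_{K-1}=A-\tfrac12,\qquad\rho_l=0\quad(2\le l\le K-2).$$

Since $\rho_{l+K}=-\rho_l$ and $|A-\frac12|<\frac12$, the matrix $(\rho_{k-j})_{j,k=1}^K$ is symmetric and strictly diagonally dominant with unit diagonal. It is therefore the Gram matrix of a basis $g_1,\dots,g_K$ of $\mathbb R^K$ consisting of unit vectors. Extend this basis to a sequence by $g_{j+K}=-g_j$. Put $C_j=g_j^\perp$, and define $v_k$ by $\langle g_j,v_k\rangle=a_{k-j}$ for all $j$.

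Then $\langle g_j,r_k-v_{k+1}\rangle=\rho_{k-j}$ for all $j$, so $r_k-v_{k+1}=g_k$. Since $\langle g_k,v_{k+1}\rangle=a_1=0$, we have $v_{k+1}=P_{C_k}r_k$. Moreover, $\operatorname{dist}(r_k,C_j)=|c_{k-j}|$. This equals $1$ for $j\equiv k \pmod K$ and is at most $\max\{\frac12,A'\}\le1$ otherwise. Thus $\{v_k\}$ is generated by Algorithm 1, and $v_{k+K}=-v_k\ne0$. If (3.7) is strict, then $A'<1$ and the cycle is strict. $\square$

### 3.3. Cycles for polyhedra

For large $K$, condition (3.7) requires $\xi-\frac12$ to be at least of order $2^{-K}$. To reach the order $3^{-K}$, we construct an orbit along which each set stays almost farthest for nearly $K$ steps before it is selected.

The orbit is specified by a circulant Gram matrix. Circulant and spectral descriptions of nonconvergent orbits were used for the heavy ball method in [6, 13]; see also [5]. The following lemma will give positivity of our matrix.

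**Lemma 3.2.** *Let $1/2<\xi\le0.515$, $q=\xi/(1+\xi)$ and $\varphi(x)=(3+x+2x^2+6x^3)/12$. Then $\varphi(q)<q$, and*
$$(1-q)\,|\varphi(x)|\,|x-\xi|\le(1-\xi)\,|x-q|\qquad(x\in\mathbb C,\ |x|=1).$$

*Proof.* We have $1/3<q<0.34$, so $3+2q^2+6q^3<3.5<11q$. This is the first assertion.

Let $x=e^{\mathrm i\omega}$ and $u=|1-x|^2\in[0,4]$. Then
$$|x-\xi|^2=(1-\xi)^2+\xi u\le(1-\xi)^2\big(1+\tfrac94u\big),$$
$$|x-q|^2=(1-q)^2+qu\ge(1-q)^2\big(1+\tfrac34u\big).$$
Also
$$144|\varphi(x)|^2=50+34\cos\omega+24\cos2\omega+36\cos3\omega=144-227u+120u^2-18u^3.$$
The second assertion follows from the identity
$$576\Big[1+\tfrac34u-|\varphi(x)|^2\big(1+\tfrac94u\big)\Big]=u\big[44-5u+2u(9u-28)^2\big],$$
whose right-hand side is nonnegative on $[0,4]$. $\square$

**Lemma 3.3.** *Let $K\ge5$ and $\theta_{K-2}\le\xi\le0.515$. There are $\sigma>0$ and real sequences $\{\rho_l\},\{a_l\},\{c_l\}$, indexed by $\mathbb Z$, with the following properties.*

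*(i) $\rho_0=1$, $\rho_{-l}=\rho_l$, and $\rho_l=0$ for $|l|\ge K$.*

*(ii) $\sum_l\rho_lx^l\ge\sigma$ for $|x|=1$, with equality at $x=1$.*

*(iii) $c_l=(1+\xi)a_l-\xi a_{l-1}$ and $a_{l+1}=c_l-\rho_l$ for all $l$.*

*(iv) $a_1=0$, and $a_l=c_l=0$ for $l\le1-K$.*

*(v) $c_l<1$ for $l<0$, and $c_l\le-\sigma$ for $l>0$.*

*Proof.* Take $q$ and $\varphi$ from Lemma 3.2. Since $q\ge\tau_{K-2}$ and $q/(1-q)=\xi$, (1.3) gives $2\xi(1-q^{K-3})\ge1$. For $\eta\in(0,1)$ write
$$\Psi(x)=\big(\eta x+(1-\eta)x^{K-4}\big)\varphi(x)=\sum_{m\ge1}\pi_mx^m.$$
The coefficients $\pi_m$ are nonnegative, sum to $1$, and vanish for $m\ge K$. Also $\pi_1>0$. As $\varphi(q)<q$, we can fix $\eta$ so small that $\Psi(q)<q^{K-3}$. Then
$$\sigma:=2\xi\big(1-\Psi(q)\big)-1>0.$$

Put $\rho_0=1$ and
$$\rho_l=\rho_{-l}=\sum_{m\ge l}\pi_mq^{m-l+1}-\pi_l\qquad(l\ge1).$$
Then (i) holds. Summing geometric series gives
$$\sum_{l\ge1}\rho_lx^l=-(1-q)\Psi(x)\frac{x-\xi}{x-q}-q\Psi(q)\frac{x}{x-q}.$$
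On the unit circle $|\Psi|\le|\varphi|$. By Lemma 3.2, the first term on the right has modulus at most $1-\xi$ there, and the second has modulus at most $\xi\Psi(q)$. At $x=1$ the two terms equal $-(1-\xi)$ and $-\xi\Psi(q)$. Since $1-2(1-\xi)-2\xi\Psi(q)=\sigma$, this proves (ii).

For $l\ge0$ define
$$a_{-l}=\sum_{m>l}\pi_m(1-q^{m-l}),\qquad c_{-l}=\sum_{m>l}\pi_m.$$
Because $(1+\xi)q=\xi$, the first relation in (iii) holds at all nonpositive indices. The second holds at all negative indices by the definition of $\rho$. We use (iii) to extend both sequences to positive indices. Then $a_1=c_0-\rho_0=0$, and (iv) holds. Also $c_l\le1-\pi_1<1$ for $l<0$.

Finally, put $e_l=a_l-\xi a_{l-1}$. By (iii), $e_{l+1}=e_l-\rho_l$, and $e_l=0$ for $l\le1-K$. For $l\ge1$ we therefore have
$$e_l=-\sigma+\sum_{j\ge l}\rho_j=-\sigma+\sum_{m\ge l}\pi_m\big(q+q^2+\dots+q^{m-l+1}-1\big)\le-\sigma.$$
Since $a_1=0$, induction gives $a_l\le0$ for $l\ge1$. Hence $c_l=e_l+\xi a_l\le-\sigma$ for $l\ge1$. $\square$

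**Theorem 3.3.** *Let $K\ge5$ and $\theta_{K-2}\le\xi<1$. There are $K$ polyhedra with a common point in a finite-dimensional Euclidean space for which Algorithm 1 has a strict cycle.*

*Proof.* The left-hand side of (3.7) increases with $\xi$, and for $\xi>1/3$ it increases with $K$. It exceeds $1.01$ when $K=5$ and $\xi=0.515$. Thus Theorem 3.2 covers $\xi\ge0.515$.

Assume now that $\xi<0.515$, and take the data of Lemma 3.3. Let $N$ be a large multiple of $3K$. All asymptotic notation refers to $N\to\infty$ with these data fixed.

*Step 1: the orbit.* Put $\rho^N_l=\sum_{m\in\mathbb Z}\rho_{l+mN}$. By (ii), the $N\times N$ circulant matrix $(\rho^N_{k-j})$ is positive definite, and its eigenvalue on constant vectors is $\sigma$. Subtracting $\sigma/N$ from each entry replaces this eigenvalue by zero and leaves the others unchanged. Hence there is an $N$-periodic sequence $\{g_k\}_{k\in\mathbb Z}\subset\mathbb R^N$ with
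$$\langle g_j,g_k\rangle=\rho^N_{k-j}-\frac\sigma N,\qquad\sum_{k=1}^Ng_k=0.$$
In particular $\|g_k\|^2=\gamma:=1-\sigma/N>0$.

The sequence $\Delta_k=-\sum_{i\ge0}\xi^ig_{k-1-i}$ is $N$-periodic and sums to zero over a period. So there is an $N$-periodic sequence $\{v_k\}$ with $v_k-v_{k-1}=\Delta_k$ and $\sum_{k=1}^Nv_k=0$. With $r_k=v_k+\xi\Delta_k$ we have $r_k-v_{k+1}=g_k$. In particular $\{v_k\}$ is not constant. Define the polyhedra
$$C_i=\{x\in\mathbb R^N:\ \langle g_j,x-v_{j+1}\rangle\le0\ \text{ for all } j\equiv i \!\!\pmod K\}.$$

*Step 2: the constraints along the orbit.* Let $I$ be the set of integers in $(-2N/3,N/3]$, and put $\varepsilon=\sigma/((1-\xi)N)$. By (iii) and (iv), $a_l-a_{l-1}=-\sum_{i\ge0}\xi^i\rho_{l-1-i}$. For $l\in I$ and $i\ge0$, the numbers $\rho^N_{l-1-i}$ and $\rho_{l-1-i}$ can differ only when $i\ge N/3-K$. Consequently
$$\langle g_j,\Delta_{j+l}\rangle=a_l-a_{l-1}+\varepsilon+O(\xi^{N/3})$$
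uniformly for $l\in I$.

The numbers $h_l:=\langle g_j,r_{j+l}-v_{j+1}\rangle$ do not depend on $j$. Summing the last estimate and using $a_1=0$, we get $h_l=c_l+\varepsilon(l-1+\xi)+O(N\xi^{N/3})$. Equivalently,
$$h_l+\frac\sigma N=c_l+\varepsilon l+o(1/N)\qquad\text{uniformly for } l\in I.$$
Note that $\varepsilon N/3=\sigma/(3(1-\xi))<0.7\sigma$. By (iv) and (v), for large $N$ we have
$$\begin{aligned}h_l+\sigma/N&\le\varepsilon l/2<0&&(-2N/3<l\le-K),\\ h_l&<\gamma&&(-K<l<0),\\ h_l+\sigma/N&<0&&(1\le l\le N/3).\end{aligned} \tag{3.8}$$
Also $h_0=\|g_j\|^2=\gamma$ exactly.

*Step 3: the sets intersect.* The vectors $r_k$ sum to zero over a period. By (3.8),
$$-N\langle g_j,v_{j+1}\rangle=\sum_{l\in I}h_l\le K+\frac\varepsilon2\sum_{-2N/3<l\le-K}l.$$
The right-hand side tends to $-\infty$. So for large $N$ we have $\langle g_j,v_{j+1}\rangle>0$ for all $j$, and the origin is an interior point of every $C_i$.

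*Step 4: the farthest set.* Fix $k$ and $j\in\{k,\dots,k+K-1\}$. Put
$$\lambda=\max\{h_{k-j},0\}/\gamma,\qquad p=r_k-\lambda g_j.$$
Then $\lambda=1$ if $j=k$, and $0\le\lambda<1$ otherwise. We show that $p\in C_j$.

The constraint with index $j$ holds, since $\langle g_j,p-v_{j+1}\rangle=h_{k-j}-\lambda\gamma\le0$. Every other constraint of $C_j$ has an index $j'$ with $j'\equiv j\pmod K$ and $j'\not\equiv j\pmod N$. By periodicity we may assume that $l:=k-j'\in I$. Then $l\notin(-K,0]$, and (i) gives $\langle g_{j'},g_j\rangle=-\sigma/N$. By (3.8),
$$\langle g_{j'},p-v_{j'+1}\rangle=h_l+\lambda\sigma/N<0.$$
Thus $p\in C_j$.

For $j\ne k$ this gives $\operatorname{dist}(r_k,C_j)\le\lambda\sqrt\gamma<\sqrt\gamma$. For $j=k$ it gives $v_{k+1}\in C_k$. The constraint with index $k$ says that $\langle r_k-v_{k+1},x-v_{k+1}\rangle\le0$ on $C_k$. Hence $v_{k+1}=P_{C_k}r_k$ and $\operatorname{dist}(r_k,C_k)=\sqrt\gamma$. Therefore $C_k$ is the unique farthest set from $r_k$, and $\{v_k\}$ is a strict cycle. $\square$

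### 3.4. The critical inertia

**Theorem 3.4.** *For constant $\xi\in[0,1)$ and $K=3$, all sequences generated by Algorithm 1, for all instances of (1.1), converge weakly to a solution if and only if $\xi<1/\sqrt3$. Furthermore,*
$$\theta_4\le\xi^*(4)\le0.53,\qquad\theta_K\le\xi^*(K)\le\theta_{K-2}\quad(K\ge5).$$
*Consequently, as $K\to\infty$,*
$$\Big(\frac32+o(1)\Big)3^{-K}\le\xi^*(K)-\frac12\le\Big(\frac{27}2+o(1)\Big)3^{-K}.$$

*Proof.* Theorem 3.1 gives convergence for $\xi<\theta_K$. Theorem 3.2 gives cycles for $K=3$ and $\xi\ge1/\sqrt3=\theta_3$, and for $K=4$ and $\xi=0.53$. Theorem 3.3 gives the remaining upper bounds. The asymptotic statement follows from Lemma 2.4. $\square$

**Remark 3.1.** Let $1/2<\xi<1/\sqrt3$, and let $m\ge4$ be the least integer with $\theta_m\le\xi$. Repeating a set does not affect the sequences generated by Algorithm 1, so Theorem 3.1 covers all families of fewer than $m$ sets. By Theorem 3.3, the least number of sets for which the constant inertia $\xi$ can fail is $m$, $m+1$ or $m+2$. We do not know whether $\xi^*(K)=\theta_K$ for any $K\ge4$.

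## 4. Application to linear systems

For polyhedra, condition (1.2) holds automatically in the range of Theorem 3.1.

**Corollary 4.1.** *Let $K\ge3$, let $C_1,\dots,C_K\subseteq\mathbb R^d$ be polyhedra with a common point, and let $\xi_k\to\xi<\theta_K$. Then every sequence generated by Algorithm 1 satisfies (1.2) and converges R-linearly to a point of $C$.*

*Proof.* We keep the notation and the index shift of the proof of Theorem 3.1. Let $T_m$ be the left-hand side of (3.6). Since $r_m-v_{m-1}=(1+\xi_m)\Delta_m$, Lemma 2.3 gives
$$\operatorname{dist}(v_{m-1},C)\le\kappa s_m+2\|\Delta_m\|.$$
By (3.6), there is $M'>1$ with $T_m\le M'(T_m-T_{m+1})$ for all $m$. Thus $T_m$ decays geometrically, and so does $\|\Delta_m\|\le\sqrt{T_m}$. Both assertions follow. $\square$

In particular, consider any consistent finite system of linear equations and inequalities, split into blocks in any way. Algorithm 1 with $\xi_k\equiv1/2$ converges linearly on it, without any restriction on the conditioning of the system. By Theorem 3.3, no constant in $(1/2,1)$ has this property. We make no claim that the largest safe inertia is the fastest.

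## 5. Examples

**Example 5.1.** For $K=3$ and $\xi=(\sqrt5-1)/2$, the hyperplanes of Theorem 3.2 are the coordinate planes of $\mathbb R^3$. Take $v_0=(1,\xi,0)$ and $v_1=(0,1,\xi)$. Since $\xi^2+\xi=1$, we get $r_1=(-\xi,2\xi,1)$. The second coordinate has the largest modulus, so $v_2=(-\xi,0,1)$.

Thus $v_1=Uv_0$ and $v_2=Uv_1$ for the isometry $U(x,y,z)=(-z,x,y)$, which permutes the three planes. Hence $v_k=U^kv_0$ is a strict cycle of period six. All assumptions of [11, Theorem 3.1] other than (1.2) can be met here.

**Example 5.2.** This is the familiar rotation example; compare [4]. Identify $\mathbb R^2$ with $\mathbb C$, and let
$$0<\psi<\pi/2,\qquad \xi=\frac1{1+2\cos\psi},\qquad v_k=e^{\mathrm ik\psi}.$$
Then $r_k/v_{k+1}=(1+\xi)e^{-\mathrm i\psi}-\xi e^{-2\mathrm i\psi}$ has real part $1$. So $r_k=(1+\mathrm i\mu)v_{k+1}$ for a fixed $\mu\in\mathbb R$. This has two consequences.

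(a) For $\psi=\pi/K$ with $K\ge3$, the point $v_{k+1}$ is the projection of $r_k$ onto the line $\mathbb Re^{\mathrm i(k+1)\psi}$. Inertial projections onto $K$ lines in *cyclic* order therefore fail to converge at $\xi=1/(1+2\cos(\pi/K))$. This value is $1/2$ for $K=3$ and tends to $1/3$. Thus Theorem 3.1 depends on the farthest-point rule.

(b) The operator $Gx=\mathrm i\mu x$ is maximal monotone, and $v_{k+1}=(I+G)^{-1}r_k$. Take $K=1$, $F_1=0$, $G_1=G$, $S_1=I$ and unit step sizes in [11, Algorithm 3]. As $\psi$ varies, we obtain a nonconvergent sequence for each constant inertia in $(1/3,1)$. Thus Theorem 3.1 does not extend from normal cones to arbitrary maximal monotone operators.
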